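\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\newcommand{\RN}{\mathbb{R}}
\DeclareMathOperator{\diag}{diag}

\title{A short proof of the hybrid zonotope reachability identity for mixed logical dynamical systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This note gives a short proof of the reachability theorem of Bird, Pangborn, Jain, and Koeln. If the state, input, and auxiliary variables of a discrete-time, linear mixed logical dynamical system range over hybrid zonotopes, then its one-step reachable set is a hybrid zonotope available in closed form. The proof rests on one observation: after a common scaling and shift, the residuals of the model's inequalities lie in the unit hypercube exactly when the inequalities hold, so they may be used as zonotope factors. No closure property of hybrid zonotopes and no other auxiliary result is invoked. The representation has the same size as the original one and so grows linearly with the number of time steps. It is also exact when the reachable set is empty, a case in which the halfspace formula behind the original proof can fail.
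\end{abstract}

\section{Introduction}\label{sec-intro}

Safety verification of a hybrid system often requires the set of all states that the system can attain. Every switch in the dynamics may split this set, so a list of its convex pieces can grow exponentially with time; see \cite{althoff} for a survey. Bird, Pangborn, Jain, and Koeln \cite{bird} avoid such lists by adding binary factors to the constrained zonotopes of \cite{scott}, and call the resulting sets \emph{hybrid zonotopes}. Their main result \cite[Theorem~8]{bird} concerns discrete-time, linear Mixed Logical Dynamical (MLD) systems \cite{bemporad} whose state, input, and auxiliary sets are hybrid zonotopes. It expresses the one-step reachable set exactly as one hybrid zonotope, whose size increases by a fixed amount at each step.

The original proof first develops identities for linear mappings, Minkowski sums, and halfspace intersections, and then composes them. The halfspace identity, adapted from \cite{raghuraman}, is the delicate one. It fits a slack variable to the extent of an enclosing zonotope and is applied once for each inequality of the model. The same construction is used in recent work \cite{robbins}. A version for several inequalities at once is given in \cite[Proposition~1]{thompson}, but it keeps a fitted width for each row and is deduced from the earlier intersection identity. Another approach intersects the current set with the graph of the dynamics \cite{siefert,robbins}. This handles forward and backward reachability alike, but for an MLD system the inequalities must still be converted in order to represent the graph.

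This note proves the theorem directly from the definitions. The only fact about inequalities that is needed is
\begin{equation}\label{eqn-idea}
    t\leq0\iff|1+t|\leq1\qquad\text{for all }t\geq-2\:.
\end{equation}
Dividing the inequalities of the model by one large positive number does not change them, and it brings all of their residuals into the range $t\geq-2$. By \eqref{eqn-idea}, each inequality is then just the bound that a continuous factor must obey.

Bounded slack variables are classical, and no novelty is claimed for them. They are used in \cite[Theorem~1]{scott} to write polytopes as constrained zonotopes, and in \cite{rego} to intersect the two kinds of sets. Residuals already known to lie in $[0,1]$ serve as factors in the proof of \cite[Theorem~7]{glunt}, and Cartesian products of state and input sets are used in \cite{robbins,thompson}. The contribution here is the shorter argument that results from introducing all slacks at once, on the product set, with a single positive scale. It removes the set-operation identities, the enclosing zonotope, the iteration over inequalities, and all case distinctions.

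Section~\ref{sec-prelim} fixes notation and definitions. Section~\ref{sec-reach} contains the theorem, its complete proof, and the growth in complexity. The argument is compared with the original one in Section~\ref{sec-compare} and illustrated by two examples in Section~\ref{sec-examples}. Section~\ref{sec-conclusions} concludes.

\section{Notation and preliminaries}\label{sec-prelim}

Column vectors are stacked as $(x,u)$, and $\diag(\cdot)$ forms a block diagonal matrix from blocks that may be rectangular or empty. The symbols $\mathbf{I}$, $\mathbf{0}$, and $\mathbf{1}$ stand for the identity matrix, a zero block, and the vector of ones. Inequalities between vectors hold entrywise. For a matrix, $\|\cdot\|_\infty$ is the largest absolute row sum, so that $\|G\xi\|_\infty\leq\|G\|_\infty\|\xi\|_\infty$. For sets $\mathcal{Z}$, $\mathcal{Y}$ and a matrix $R$ of suitable dimensions,
\begin{gather*}
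    R\mathcal{Z}=\{Rz\mid z\in\mathcal{Z}\}\:,\qquad
    \mathcal{Z}\oplus\mathcal{Y}=\{z+y\mid z\in\mathcal{Z},\:y\in\mathcal{Y}\}\:,\\
    \mathcal{Z}\cap_R\mathcal{Y}=\{z\in\mathcal{Z}\mid Rz\in\mathcal{Y}\}\:.
\end{gather*}

\subsection{Hybrid zonotopes}

\begin{defn}[{\cite[Definition~3]{bird}}]\label{def-hz}
Let $\Xi$ be a Cartesian product, in any order, of $n_g$ copies of $[-1,1]$ and $n_b$ copies of $\{-1,1\}$. A \emph{hybrid zonotope} with $n_g$ continuous factors, $n_b$ binary factors, and $n_c$ constraints is a set
\[
    \langle G,c,F,b\rangle_\Xi=\{G\xi+c\mid\xi\in\Xi,\:F\xi=b\}\:,
\]
where $G\in\RN^{n\times(n_g+n_b)}$, $c\in\RN^n$, $F\in\RN^{n_c\times(n_g+n_b)}$, and $b\in\RN^{n_c}$.
\end{defn}

Listing the continuous factors first permutes the columns into $G=[G^c~G^b]$ and $F=[A^c~A^b]$. This gives the Hybrid Constrained Generator-representation (HCG-rep) $\langle G^c,G^b,c,A^c,A^b,b\rangle$ of \cite{bird}, and the same name is used for both forms.

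\subsection{Mixed logical dynamical systems}

A discrete-time, linear MLD system \cite{bemporad} has the form
\begin{subequations}\label{eqn-mld}
\begin{gather}
    x_+=Ax+B_uu+B_ww+B_{aff}\:,\\
    E_xx+E_uu+E_ww\leq E_{aff}\:,
\end{gather}
\end{subequations}
with $x\in\RN^n$ and $E_{aff}\in\RN^{n_e}$. The state $x$, input $u$, and auxiliary variable $w$ belong to bounded sets $\mathcal{X}$, $\mathcal{U}$, and $\mathcal{W}$. Some of their entries may be restricted to $\{0,1\}$, and these restrictions are part of the three sets. With
\[
    B=[A~B_u~B_w]\:,\qquad E=[E_x~E_u~E_w]\:,
\]
the set reachable in one step from $\mathcal{R}_k\subseteq\mathcal{X}$ is, by definition,
\begin{equation}\label{eqn-reach}
    \mathcal{R}_{k+1}=\{Bz+B_{aff}\mid z\in\mathcal{R}_k\times\mathcal{U}\times\mathcal{W},\:Ez\leq E_{aff}\}\:.
\end{equation}

\section{Reachable sets of MLD systems}\label{sec-reach}

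This section proves \cite[Theorem~8]{bird}, with the HCG-rep of the reachable set written out. The growth in complexity is then read from that representation.

\subsection{Propagation over one step}

\begin{thm}\label{thm-main}
For the system \eqref{eqn-mld}, let $\mathcal{R}_k\subseteq\mathcal{X}$, $\mathcal{U}$, and $\mathcal{W}$ be the hybrid zonotopes $\langle G_i,c_i,F_i,b_i\rangle_{\Xi_i}$ for $i=x,u,w$, respectively. Set
\[
    \mathcal{V}=\begin{bmatrix}B_u\\E_u\end{bmatrix}\mathcal{U}\oplus\begin{bmatrix}B_w\\E_w\end{bmatrix}\mathcal{W}\oplus\left\{\begin{bmatrix}B_{aff}\\\mathbf{0}\end{bmatrix}\right\}\:,\qquad
    \mathcal{H}=\{h\in\RN^{n_e}\mid h\leq E_{aff}\}\:.
\]
Then
\begin{equation}\label{eqn-identity}
    \mathcal{R}_{k+1}=[\mathbf{I}_n~\mathbf{0}]\left[\left(\begin{bmatrix}A\\E_x\end{bmatrix}\mathcal{R}_k\oplus\mathcal{V}\right)\cap_{[\mathbf{0}~\mathbf{I}_{n_e}]}\mathcal{H}\right]\:,
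\end{equation}
and this set is a hybrid zonotope. Explicitly, let
\begin{gather*}
    G=\diag(G_x,G_u,G_w)\:,\qquad F=\diag(F_x,F_u,F_w)\:,\\
    c=(c_x,c_u,c_w)\:,\qquad b=(b_x,b_u,b_w)\:,\qquad\Xi=\Xi_x\times\Xi_u\times\Xi_w\:,
\end{gather*}
and take any $\mu>0$ with
\begin{equation}\label{eqn-mu}
    2\mu\geq\|EG\|_\infty+\|Ec-E_{aff}\|_\infty\:.
\end{equation}
Then, with $\Xi_+=\Xi\times[-1,1]^{n_e}$,
\begin{equation}\label{eqn-hcg}
    \mathcal{R}_{k+1}=\left\langle[BG~\mathbf{0}],\;Bc+B_{aff},\;
    \begin{bmatrix}F&\mathbf{0}\\EG&-\mu\mathbf{I}\end{bmatrix},\;
    \begin{bmatrix}b\\E_{aff}-Ec-\mu\mathbf{1}\end{bmatrix}\right\rangle_{\Xi_+}.
\end{equation}
\end{thm}

\begin{proof}
The Minkowski sum in \eqref{eqn-identity} consists of the vectors $(Bz+B_{aff},\,Ez)$ with $z\in\mathcal{R}_k\times\mathcal{U}\times\mathcal{W}$. The intersection keeps those with $Ez\leq E_{aff}$, and $[\mathbf{I}_n~\mathbf{0}]$ returns their first block. Thus \eqref{eqn-identity} restates \eqref{eqn-reach}.

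In \eqref{eqn-hcg}, write the factors as $(\xi,\sigma)$ with $\xi\in\Xi$, and put $z=G\xi+c$. The point that they generate is $Bz+B_{aff}$. The first block of constraints is $F\xi=b$. Under it, $z$ ranges over exactly $\mathcal{R}_k\times\mathcal{U}\times\mathcal{W}$, because $G$ and $F$ are block diagonal. The second block says that
\[
    \sigma=\mathbf{1}+(Ez-E_{aff})/\mu\:.
\]
Since $\|\xi\|_\infty\leq1$, condition \eqref{eqn-mu} gives $\|Ez-E_{aff}\|_\infty\leq2\mu$, so $\sigma\geq-\mathbf{1}$ holds automatically. Hence
\begin{equation}\label{eqn-key}
    \sigma\in[-1,1]^{n_e}\iff\sigma\leq\mathbf{1}\iff Ez\leq E_{aff}\:,
\end{equation}
and the right-hand side of \eqref{eqn-hcg} is also the set \eqref{eqn-reach}.
\end{proof}

\begin{rem}
Condition \eqref{eqn-mu} serves only to ensure that $Ez-E_{aff}\geq-2\mu\mathbf{1}$ on $\mathcal{R}_k\times\mathcal{U}\times\mathcal{W}$. One may instead choose $\mu>0$ so that this inequality holds on the bounded set $\mathcal{X}\times\mathcal{U}\times\mathcal{W}$. That one constant is then valid at every step for which $\mathcal{R}_k\subseteq\mathcal{X}$, however $\mathcal{R}_k$ is represented.
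\end{rem}

\subsection{Growth in representation complexity}

In what follows, the second subscripts $0$, $u$, and $w$ refer to $\mathcal{R}_0$, $\mathcal{U}$, and $\mathcal{W}$.

\begin{cor}\label{cor-growth}
Let $\mathcal{R}_0$, $\mathcal{U}$, and $\mathcal{W}$ be given in HCG-rep, and suppose that $\mathcal{R}_j\subseteq\mathcal{X}$ for $0\leq j<k$. Then the set $\mathcal{R}_k$ reachable by \eqref{eqn-mld} in $k$ steps has an HCG-rep with
\begin{align*}
    n_g(k)&=n_{g,0}+k\,(n_{g,u}+n_{g,w}+n_e)\:,\\
    n_b(k)&=n_{b,0}+k\,(n_{b,u}+n_{b,w})\:,\\
    n_c(k)&=n_{c,0}+k\,(n_{c,u}+n_{c,w}+n_e)\:.
\end{align*}
\end{cor}

\begin{proof}
Each use of \eqref{eqn-hcg} appends the factors and constraints of $\mathcal{U}$ and $\mathcal{W}$, together with $n_e$ continuous factors and $n_e$ constraints.
\end{proof}

If $\mathcal{W}$ is the product of a box in $\RN^{n_{rc}}$ with $\{0,1\}^{n_{rl}}$, it has an HCG-rep with $(n_{g,w},n_{b,w},n_{c,w})=(n_{rc},n_{rl},0)$. The counts are then exactly those of \cite[(20)]{bird}.

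No optimization problem is solved in forming \eqref{eqn-hcg}. The arithmetic involving $\mathcal{R}_k$ is dominated by multiplying its generators and center by $A$ and $E_x$. For $m\geq1$ generators this takes $\mathcal{O}(n(n+n_e)m)$ operations, which is the cost of one step in \cite{bird}.

\section{Relation to the original proof}\label{sec-compare}

The theorem makes two assertions: that \eqref{eqn-identity} holds, and that its right-hand side is a hybrid zonotope. The proof printed under \cite[Theorem~8]{bird} checks the first by two inclusions, and the first paragraph of the proof above is the same check in condensed form. Most of the work lies in the second assertion, which in \cite{bird} depends on
\begin{enumerate}
    \item the identities for linear mappings, Minkowski sums, and halfspace intersections in \cite[Proposition~7]{bird}, each proved by two further inclusions;
    \item the enclosure of a hybrid zonotope in a zonotope \cite[Lemma~4]{bird};
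    \item the range of a linear function over a zonotope, taken from \cite{leguernic};
    \item $n_e$ successive applications of the halfspace identity.
\end{enumerate}
The second paragraph of the proof above replaces all four with one norm estimate and the equivalence \eqref{eqn-key}.

The fitted slack width also causes a difficulty that a common scale avoids. To impose $l^Tz\leq\rho$ on $z=G\xi+c$, the identity \cite[(9)]{bird} adds a factor $\xi_h\in[-1,1]$ and the constraint
\begin{equation}\label{eqn-old}
    l^Tz=\rho-\frac{d}{2}(1+\xi_h)\:,\qquad d=\rho-l^Tc+\|G^Tl\|_1\:.
\end{equation}
The width $d$ may be positive, zero, or negative. In \cite[Theorem~1]{raghuraman} the hyperplane is assumed to meet the zonotope, which gives $d\geq0$, and the two remaining cases are argued separately. That assumption is absent from \cite[Proposition~7]{bird}, and for $d<0$ the constraint \eqref{eqn-old} can admit points outside the halfspace; see Section~\ref{sec-empty}. The defect is minor, since it arises only when the true intersection is empty and is repaired by using $\max\{d,0\}$ in place of $d$. In \eqref{eqn-key} none of these cases occurs, because $\mu$ is positive by choice.

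\begin{rem}
The three identities in item~1 can be recovered afterwards. The second paragraph of the proof shows that, for any hybrid zonotope $\mathcal{Z}=\langle G,c,F,b\rangle_\Xi$, any conformable $B$, $B_{aff}$, $E$, $E_{aff}$, and any $\mu>0$ satisfying \eqref{eqn-mu}, the right-hand side of \eqref{eqn-hcg} equals
\[
    \{Bz+B_{aff}\mid z\in\mathcal{Z},\:Ez\leq E_{aff}\}\:.
\]
Let $B_{aff}=\mathbf{0}$. Taking $n_e=0$ gives linear mappings, and taking in addition a product set $\mathcal{Z}$ with $B=[\mathbf{I}~\mathbf{I}]$ gives Minkowski sums. Taking $B=\mathbf{I}$ gives a formula for the intersection with any polyhedron. The argument is unchanged when the binary factors are relaxed to $[-1,1]$, so increasing $\mu$ does not enlarge the convex relaxation.
\end{rem}

\section{Examples}\label{sec-examples}

This section applies \eqref{eqn-hcg} to two scalar systems without inputs. Both can be checked by hand.

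\subsection{A set that splits at a guard}

Let $\mathcal{R}_0=\mathcal{X}=[-1,1]$ and $\mathcal{W}=\{0,1\}$, and consider
\[
    x_+=x+2w-1\:,\qquad x-w\leq0\:,\qquad w-x\leq1\:.
\]
Write $x=\xi_1\in[-1,1]$ and $w=(1+\xi_2)/2$ with $\xi_2\in\{-1,1\}$. The right-hand side of \eqref{eqn-mu} is $\tfrac32+\tfrac12$, so $\mu=1$ is admissible, and \eqref{eqn-hcg} reads
\[
    x_+=\xi_1+\xi_2\:,\qquad
    \xi_1-\tfrac12\xi_2-\sigma_1=-\tfrac12\:,\qquad
    -\xi_1+\tfrac12\xi_2-\sigma_2=-\tfrac12\:.
\]
For $\xi_2=1$ this gives $\sigma=(\xi_1,\,1-\xi_1)$, which lies in $[-1,1]^2$ exactly when $\xi_1\geq0$. For $\xi_2=-1$ it gives $\sigma=(1+\xi_1,\,-\xi_1)$, which does so exactly when $\xi_1\leq0$. Therefore $\mathcal{R}_1=[-2,-1]\cup[1,2]$.

\subsection{A set with no successor}\label{sec-empty}

Consider $x_+=x$ subject to $x\leq0$, with $\mathcal{X}=[-3,3]$ and $\mathcal{R}_0=[1,3]$, so that $\mathcal{R}_1=\emptyset$. Write $x=\xi+2$ with $\xi\in[-1,1]$. With $\mu=2$, the constraint in \eqref{eqn-hcg} is $\xi-2\sigma=-4$. It has no solution in $[-1,1]^2$, as required. In contrast, \eqref{eqn-old} has $d=-1$ and becomes $\xi-\tfrac12\xi_h=-\tfrac32$. This is solved by $(\xi,\xi_h)=(-1,1)$ and returns the spurious state $x_+=1$.

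\section{Conclusions}\label{sec-conclusions}

When the state, input, and auxiliary sets of a linear MLD system are hybrid zonotopes, the scaled and shifted residuals of its inequalities can be appended to their factors. This single substitution proves the reachability theorem of \cite{bird} under its original hypotheses and with its original representation complexity. It covers empty reachable sets without a separate argument and requires no prior theory of set operations.

\begin{thebibliography}{99}

\bibitem{althoff}
M.~Althoff, G.~Frehse, and A.~Girard.
Set propagation techniques for reachability analysis.
\emph{Annual Review of Control, Robotics, and Autonomous Systems}, 4:369--395, 2021.

\bibitem{bird}
T.~J. Bird, H.~C. Pangborn, N.~Jain, and J.~P. Koeln.
Hybrid zonotopes: A new set representation for reachability analysis of mixed logical dynamical systems.
\emph{Automatica}, 154:111107, 2023. Numbering follows arXiv:2106.14831.

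\bibitem{scott}
J.~K. Scott, D.~M. Raimondo, G.~R. Marseglia, and R.~D. Braatz.
Constrained zonotopes: A new tool for set-based estimation and fault detection.
\emph{Automatica}, 69:126--136, 2016.

\bibitem{bemporad}
A.~Bemporad and M.~Morari.
Control of systems integrating logic, dynamics, and constraints.
\emph{Automatica}, 35(3):407--427, 1999.

\bibitem{raghuraman}
V.~Raghuraman and J.~P. Koeln.
Set operations and order reductions for constrained zonotopes.
\emph{Automatica}, 139:110204, 2022. arXiv:2009.06039.

\bibitem{robbins}
J.~A. Robbins, A.~F. Thompson, J.~J. Glunt, and H.~C. Pangborn.
Hybrid system planning using a mixed-integer ADMM heuristic and hybrid zonotopes.
arXiv:2602.17574, 2026.

\bibitem{thompson}
A.~F. Thompson, J.~A. Robbins, J.~J. Glunt, S.~B. Brennan, and H.~C. Pangborn.
Motion planning with metric temporal logic using reachability analysis and hybrid zonotopes.
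arXiv:2602.00325, 2026.

\bibitem{siefert}
J.~A. Siefert, T.~J. Bird, J.~P. Koeln, N.~Jain, and H.~C. Pangborn.
Robust successor and precursor sets of hybrid systems using hybrid zonotopes.
\emph{IEEE Control Systems Letters}, 7:355--360, 2023.

\bibitem{rego}
B.~S. Rego, G.~V. Raffo, M.~H. Terra, and J.~K. Scott.
Reachability analysis of nonlinear discrete-time systems using polyhedral relaxations and constrained zonotopes.
In \emph{IEEE Conference on Decision and Control}, 2024.

\bibitem{glunt}
J.~J. Glunt, J.~A. Robbins, J.~A. Siefert, D.~Silvestre, and H.~C. Pangborn.
Sharp hybrid zonotopes: Set operations and the reformulation-linearization technique.
arXiv:2503.17483, 2025.

\bibitem{leguernic}
C.~Le~Guernic and A.~Girard.
Reachability analysis of linear systems using support functions.
\emph{Nonlinear Analysis: Hybrid Systems}, 4(2):250--262, 2010.

\end{thebibliography}

\end{document}
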